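\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ind}{\mathrm{ind}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the effect of orthogonal weights in random feature regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Orthogonal random weights approximate kernel values more accurately than independent ones, but it has been unclear when this leads to better predictions. In this note we compute the test error of ridge regression on a nonlinear layer with Haar-distributed orthogonal weights, for deterministic data sets of size comparable to the width. Orthogonality gives no gain for activations such as the absolute value, gives a gain for all non-constant labels on generic high-dimensional data when the activation has a linear component, and can be strictly harmful on other data. The proof combines concentration on the special orthogonal group with an estimate for averages over random subspaces.
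\end{abstract}

\section{Basic definitions and statement of the question}

Consider a layer $f(z)=\phi(Wz)$, with random weights $W\in\R^{m\times k}$ and a scalar activation function $\phi$ acting on each coordinate. We fix inputs $z_1,\dots,z_N\in\R^k$ and collect them as the columns of $Z$. The \term{feature matrix} $F\in\R^{N\times m}$ has rows $f(z_a)^\top/\sqrt m$, and the \term{kernel matrix} is $\widehat K=FF^\top$. Ridge regression with labels $y\in\R^N$ and parameter $\lambda>0$ is governed by the \term{resolvent} $Q=(\lambda I+\widehat K)^{-1}$, since
\[ \min_\theta\ \|y-F\theta\|^2+\lambda\|\theta\|^2=\lambda\, y^\top Qy . \]
To discuss prediction we split the inputs into $N'$ training points and $N''$ test points, and mark the corresponding parts of a vector or matrix by one or two primes. The \term{test error} is
\[ \err=\|y''-F''\theta_0\|^2,\qquad\text{where }\theta_0\text{ minimizes }\|y'-F'\theta\|^2+\lambda\|\theta\|^2 . \]
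Labels are deterministic and are scaled so that $\|y\|\leqslant1$.

The weights are generated as follows. Fix integers $b\geqslant1$, $p\geqslant\max(k,3)$ and $1\leqslant r\leqslant p$, and put
\[ m=br,\qquad n=bp . \]
Let $M_1,\dots,M_b$ be independent Haar-distributed $p\times p$ orthogonal matrices. The rows of $\sqrt p\,M_i$ form a \term{block} of $p$ orthogonal vectors on the sphere $S\subset\R^p$ of radius $\sqrt p$, and we call the first $r$ vectors of each block \term{active}. The rows of $W$ are the first $k$ coordinates of the $m$ active vectors, divided by $\sqrt k$. We call such a distribution a \term{design}.

The choice $b=1$, $p=\max(k,m)$ gives the scale-corrected orthogonal (SUO) initialization studied by \citet{martens}. The choice $r=p=k$ gives the stacked orthogonal matrices of \citet{yu}, in the version with rows of fixed length. The choice $r=1$ gives independent rows, and we call it the \term{independent design}. We always compare designs with the same $m$ and $p$, so that they differ only in how the rows are coupled.

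Orthogonality is known to reduce the variance of the entries of $\widehat K$ for many kernels \citep{yu,crw}. In experiments, however, more accurate entries often fail to give more accurate predictions. This is reported by \citet{reid}, and by \citet{liu}, who point to the relation between the two as an open theoretical question. We will answer it for orthogonal weights and ridge regression, in the regime where the width is comparable to the sample size. Our standing assumption is that, for some $\Lambda\geqslant2$,
\begin{equation}\label{eq:assume}
  \begin{gathered}
  \phi\text{ is $\Lambda$-Lipschitz},\qquad |\phi(0)|\leqslant\Lambda,\qquad \|Z\|\leqslant\Lambda\sqrt k,\\
  N\leqslant\Lambda p,\qquad m/p\in[1/\Lambda,\Lambda],\qquad \lambda\in[1/\Lambda,\Lambda].
  \end{gathered}
\end{equation}
Here $\|\cdot\|$ is the Euclidean or operator norm. We write $X\lesssim Y$, $Y\gtrsim X$ or $X=O(Y)$ if $|X|\leqslant C\Lambda^CY$ for an absolute constant $C$.

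\section{Prior result for independent weights}

For independent Gaussian weights the resolvent is well understood.

\begin{theorem}[Adapted from Theorem 1 of \citet{llc}]\label{thm:llc}
  Suppose that $W$ has iid $N(0,1/k)$ entries, and that $k,m,N\to\infty$ proportionally, with $\phi$ a fixed Lipschitz function, $\lambda$ fixed, and $\|Z\|/\sqrt k$ bounded. Let $K=\E\widehat K$, and let $\gamma>0$ solve $\gamma=1-\frac1m\tr\big(\gamma K(\lambda I+\gamma K)^{-1}\big)$. Then
  \[ \|\E Q-(\lambda I+\gamma K)^{-1}\|\to0 . \]
\end{theorem}

\begin{remark}
  Finite width thus shrinks the whole kernel by one scalar, which amounts to increasing the ridge parameter \citep{jacot}. A formula for the test error was conjectured by \citet{llc}, and was proved under additional conditions by \citet{lp}. These arguments rely on the independence of the rows of $W$.
\end{remark}

\begin{remark}
  For SUO weights, \citet{martens} shows that each entry of $\widehat K$ has the same limit as for Gaussian weights. This does not determine $Q$, because errors of order $m^{-1/2}$ in $N^2$ entries can add up to an error of order $1$ in operator norm.
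\end{remark}

\section{Main results}

Let $x_a\in\R^p$ be $z_a/\sqrt k$ padded with zeros, and define the \term{feature map}
\[ \psi(w)=\big(\phi(w^\top x_1),\dots,\phi(w^\top x_N)\big)^\top . \]
The columns of $F$ are the vectors $\psi(w)/\sqrt m$ for active $w$. For a function $g$ on $S$ we write $g_j$ for its projection onto the spherical harmonics of degree $j$, and $\|g\|_2$ for its $L^2$ norm under the uniform distribution. With $w$ uniform on $S$, put
\[ K_j=\E[\psi_j(w)\psi_j(w)^\top],\qquad K_+=\sum_{j\geqslant2}K_j . \]
Then $\E\widehat K=K_0+K_1+K_+$ for every design. The constant part is $K_0=\mu\mu^\top$ with $\mu=\E\psi(w)$, and the linear part is $K_1=TT^\top$ with $T=\E[\psi(w)w^\top]$.

Writing $B_1=\gamma K_1/\rho$ and $B=B_1+\gamma K_+$, consider the equations
\begin{equation}\label{eq:fp}
  \gamma=1-\frac1m\tr\big(B(\lambda I+B)^{-1}\big),\qquad
  \rho=1-\frac1n\tr\big(B_1(\lambda I+B)^{-1}\big).
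\end{equation}
They have a unique solution in $(0,1]^2$ (Proposition \ref{prop:fp}). We define the \term{effective kernel} by
\begin{equation}\label{eq:eff}
  \overline K=\gamma\Big(\frac{K_0}{\tau}+\frac{K_1}{\rho}+K_+\Big),\qquad
  \tau=1-\frac\gamma n\tr\big(K_2(\lambda I+B)^{-1}\big).
\end{equation}

\begin{theorem}\label{thm:main}
  Suppose that \eqref{eq:assume} holds, and let $\overline Q=(\lambda I+\overline K)^{-1}$. Then for every design
  \[ \|\E Q-\overline Q\|\lesssim p^{-1/4}. \]
  For fixed unit vectors $u,v$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
  \[ |u^\top(Q-\overline Q)v|\lesssim p^{-1/4}+\sqrt{\log(2/\delta)/p}. \]
\end{theorem}

\begin{remark}
  For the independent design $n=mp$, so $\rho$ and $\tau$ are $1-O(1/p)$ and we recover the form of Theorem \ref{thm:llc}. In general, if $\gamma_\ind$ solves the first equation of \eqref{eq:fp} with $\rho=1$, then $\gamma\leqslant\gamma_\ind\leqslant\gamma/\rho$. Orthogonality therefore gives more weight to $K_1$ and less weight to $K_+$.
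\end{remark}

For $t\in[0,1]$ let $D_t=\operatorname{diag}(I_{N'},\sqrt t\,I_{N''})$, and for positive semidefinite $A$ let
\[ G_t(A)=D_t(\lambda I+D_tAD_t)^{-1}D_t . \]
Let $\gamma(t),\rho(t),\tau(t)$ be the numbers obtained when each $K_j$ is replaced by $D_tK_jD_t$, and put $\overline K(t)=\gamma(t)\big(K_0/\tau(t)+K_1/\rho(t)+K_+\big)$. A dot will denote a derivative in $t$.

\begin{theorem}\label{thm:test}
  Suppose that \eqref{eq:assume} holds and that $\|\mu''\|\leqslant\Lambda(1+\|\mu'\|)$. Let $\alpha=G_0(\overline K(0))\,y$ and
  \[ \overline\err=\big\|(y-\overline K(0)\alpha)''\big\|^2-\lambda\,\alpha^\top\dot{\overline K}(0)\,\alpha . \]
  Then $\E|\err-\overline\err|\lesssim p^{-1/8}$.
\end{theorem}

\begin{remark}
  The first term of $\overline\err$ is the test error of kernel ridge regression with the effective kernel, and the second accounts for the randomness of the weights. The derivatives in it are given by the $2\times2$ linear system \eqref{eq:H} below. The condition on $\mu$ holds whenever the inputs have equal lengths and $N''\leqslant\Lambda^2N'$.
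\end{remark}

We now compare a design with the independent one, whose test error we denote by $\err_\ind$. Put $\omega=\|\mu\|^2/(1+\|\mu\|^2)^2$, which is small if $\mu$ is either small or large.

\begin{corollary}\label{cor:nogain}
  Under the hypotheses of Theorem \ref{thm:test},
  \[ \E|\err-\err_\ind|\lesssim\big(p^{-1/4}+\omega+\tr(K_1)/n\big)^{1/2}. \]
\end{corollary}

\begin{remark}
  Take $\phi(t)=|t|$, $r=p$, and a number of orthogonal inputs of length $\sqrt k$ proportional to $p$. Then $K_1=0$ and $\omega\lesssim1/p$, so orthogonality has no effect on the limiting test error. Its effect on the entries of $\widehat K$ is large. An entry is the average of some function $g$ over the active vectors, and by \eqref{eq:fh} and \eqref{eq:laplace} below its variance is $\frac1m\big(\Var g-\frac{r-1}{p-1}\|g_2\|_2^2+O(1/p)\big)$. Off the diagonal, $\Var g\to1-4/\pi^2$ and $\|g_2\|_2^2\to4/\pi^2$, so about $68\%$ of the variance is removed.
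\end{remark}

We call the inputs \term{$\vartheta$-generic}, for $\vartheta\leqslant1$, if $\|x_a\|=1$ for all $a$, $|x_a^\top x_{a'}|\leqslant\vartheta$ for $a\ne a'$, and the matrix with entries $(x_a^\top x_{a'})^2$ is within $\vartheta$ in operator norm of $I+c\one\one^\top$ for some $c$. The diagonal entries of $K_j$ then have a common value $c_j$, which depends only on $\phi$ and $p$. We put $\beta=\sum_{j\geqslant2}c_j$.

\begin{theorem}\label{thm:gain}
  Suppose that \eqref{eq:assume} holds, that the inputs are $\vartheta$-generic, that $N',N''\geqslant p/\Lambda$, and that either $\phi$ is odd or $c_0\geqslant1/\Lambda$. Then for every design there is a ridge parameter $\lambda^\circ\geqslant\lambda$ such that, for all labels $y$,
  \[ \E\,\err(\lambda^\circ)\leqslant\E\,\err_\ind(\lambda)-\frac{c_1^2\beta^2}{C\Lambda^C}\,\frac mn\,\|y'_c\|^2+O\big(p^{-1/8}+\vartheta^{1/2}\big), \]
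  where $y'_c$ is $y'$ with its mean subtracted and $C$ is an absolute constant.
\end{theorem}

\begin{remark}
  Let the inputs be iid centered Gaussian vectors whose covariance has bounded condition number, rescaled to length $\sqrt k$, with $N$ proportional to $k$. They are $\vartheta$-generic with $\vartheta\to0$ in probability, the last requirement following from Theorem 2.1 of \citet{elkaroui}. On such data, for activations such as $\tanh$ or ReLU, SUO weights with a retuned ridge parameter beat independent weights whatever the target function is.
\end{remark}

Some condition on the inputs is necessary, as the next example shows.

\begin{corollary}\label{cor:loss}
  Let $k=m=p$ and $\phi(t)=\max(t,0)$, and take the $2k$ inputs $\pm\sqrt k\,e_a$. Let $y$ be a unit vector which sums to zero and has equal entries at opposite inputs. Then with probability tending to $1$ as $k\to\infty$, the quantity $\min_\theta\|y-F\theta\|^2$ is greater than $0.77$ for SUO weights and less than $0.63$ for independent weights.
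\end{corollary}

\begin{remark}
  If inputs are drawn uniformly from these $2k$ points, this quantity is the smallest relative population risk attainable by any output weights. Since ReLU is positively homogeneous, the bound $0.63$ also holds for Gaussian weights.
\end{remark}

\section{Proof of the resolvent approximation}

We follow the plan of \citet{martens}, who treats the mean separately and controls fluctuations by concentration on $\mathrm{SO}(p)$ in place of independence. He compares the mean with its Gaussian counterpart using a bound of \citet{cm}. Here the two means are different, and we will compute ours by removing one column of $F$, as \citet{llc} do. The difficulty is that the removed vector is confined to a subspace determined by the others. Propositions \ref{prop:sample} and \ref{prop:two} show that this matters in only two places, and both can be handled by exact identities.

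Put $\epsilon=p^{-1/4}$ and $\ell=\lceil p^{3/4}\rceil$. We may assume that $\epsilon$ is smaller than any given $1/(C\Lambda^C)$, since otherwise Theorem \ref{thm:main} is trivial. We will use only two properties of $\psi$, namely that it is $O(1)$-Lipschitz and that $\|\psi\|\lesssim\sqrt p$ on $S$. In particular, the theorem also holds for the maps $D_t\psi$. By uniform approximation we may take $\psi$ to be smooth. We write
\[ \zeta=\psi-\mu,\qquad \xi=\zeta-Tw . \]
The Poincar\'e inequality on $S$ gives $\Var g\leqslant2\,\E\|\nabla g\|^2$. Hence $\|K_1+K_+\|\lesssim1$, and $\xi$ is also $O(1)$-Lipschitz.

\begin{theorem}[Adapted from Chapter 5 of \citet{meckes}]\label{thm:conc}
  Let $M_1,\dots,M_b$ be independent and Haar-distributed on $\mathrm{SO}(p)$, $p\geqslant3$, and let $h$ be a smooth real function of them. Then $\Var h\leqslant\frac Cp\E\|\nabla h\|_\HS^2$. If $h$ is $L$-Lipschitz in the Hilbert--Schmidt metric, then $P(|h-\E h|\geqslant t)\leqslant2\exp(-pt^2/(CL^2))$. Here $C$ is an absolute constant.
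\end{theorem}

As in \citet{martens}, we can pass from $\mathrm O(p)$ to $\mathrm{SO}(p)$ by a symmetry. If $r<p$ we negate the last row of $M_i$, and if $r=p$ we swap its last two rows. This exchanges the two components of $\mathrm O(p)$ and at most reorders the columns of $F$.

The matrix $F$ is an $O(1)$-Lipschitz function of $(M_i)$. Since $\|Q\|\leqslant1/\lambda$, $\|F^\top Q\|\leqslant\lambda^{-1/2}$ and $\|F^\top QF\|\leqslant1$, differentiation shows that $Q$ and $F^\top Q$ are $O(1)$-Lipschitz functions of $F$ in operator norm. The second claim of Theorem \ref{thm:main} therefore follows from the first and Theorem \ref{thm:conc}. Similarly, let $F_c=F-\mu\one^\top/\sqrt m$. For unit vectors $u,v$, the variable $u^\top F_cv$ has mean zero and is $O(1)$-Lipschitz. A union bound over $\frac14$-nets of sizes $9^N$ and $9^m$ gives
\begin{equation}\label{eq:Fc}
  \E\|F_c\|^4\lesssim1 .
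\end{equation}

We first deal with the deterministic equations.

\begin{proposition}\label{prop:fp}
  The equations \eqref{eq:fp} have a unique solution in $(0,1]^2$. It satisfies $\gamma,\rho,\tau\gtrsim1$ and $\gamma\leqslant\gamma_\ind\leqslant\gamma/\rho$. If $1\lesssim\gamma_*\leqslant1$ and $1\lesssim\rho_*\leqslant2$ satisfy the two equations up to errors $\varepsilon$ and $\varepsilon m/n$ respectively, then $|\gamma_*-\gamma|+|\rho_*-\rho|\lesssim\varepsilon$.
\end{proposition}

\begin{proof}
  Let $A=\lambda I+\gamma K_+$ and $\Sigma=\gamma T^\top A^{-1}T\in\R^{p\times p}$. Then $\|\Sigma\|\leqslant\gamma\|K_1\|/\lambda$ and
  \[ d_1\equiv\tr\big(B_1(\lambda I+B)^{-1}\big)=\tr\big(\Sigma(\rho I+\Sigma)^{-1}\big). \]
  The function $\gamma+\frac1m\tr(B(\lambda I+B)^{-1})$ is strictly increasing in $\gamma$ and non-increasing in $\rho$. So for each $\rho\in(0,1]$ the first equation has a unique solution $\gamma\leqslant\gamma_\ind$, which is continuous in $\rho$. Because $B\preceq(\gamma/\rho)(K_1+K_+)$, it also satisfies $\gamma/\rho\geqslant\gamma_\ind$.

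  Let $\rho_0=\lambda/(\lambda+\|K_1\|)$. We claim that $1-d_1/n\geqslant\rho$ at $\rho=\rho_0$. If $\gamma\geqslant\rho_0$ this follows from $1-d_1/n\geqslant\gamma$. Otherwise $\|\Sigma\|\leqslant\rho_0\|K_1\|/\lambda$, which gives $d_1/n\leqslant1-\rho_0$. The opposite inequality holds at $\rho=1$, so there is a solution with $\rho\in[\rho_0,1]$. The lower bounds follow from $\tau\geqslant\gamma\geqslant\rho\gamma_\ind$ and $1/\gamma_\ind\leqslant1+\tr(K_1+K_+)/(m\lambda)$.

  For uniqueness and stability, put $\gamma=e^s$ and
  \[ \Phi(s,\rho)=\log\det(\lambda I+B)+m(e^s-s)-n(\rho-\log\rho). \]
  The derivatives $\partial_s\Phi$ and $-\partial_\rho\Phi$ are the errors in the two equations, multiplied by $m$ and $n/\rho$ respectively. We have $\partial_s^2\Phi\geqslant m\gamma$. Since $\det(\lambda I+B)=\rho^{-p}\det A\,\det(\rho I+\Sigma)$, we also have
  \[ -\partial_\rho^2\Phi=\tr(\rho I+\Sigma)^{-2}+(n-p)\rho^{-2}\gtrsim n\qquad\text{for }\gamma\leqslant1,\ \rho\leqslant2. \]
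  If $\Delta$ denotes the difference between the values at two points, then integrating along the segment between them gives
  \[ \Delta s\,\Delta(\partial_s\Phi)-\Delta\rho\,\Delta(\partial_\rho\Phi)=\int_0^1\Big(\partial_s^2\Phi\,(\Delta s)^2-\partial_\rho^2\Phi\,(\Delta\rho)^2\Big). \]
  This is positive for distinct points, which proves uniqueness. For the two points in the statement, the right side is $\gtrsim m\big((\Delta s)^2+(\Delta\rho)^2\big)$ and the left side is $\lesssim m\varepsilon(|\Delta s|+|\Delta\rho|)$.
\end{proof}

Next we study averages over a random subspace. The use of spherical harmonics for this purpose follows \citet{kr} and \citet{gltz}. Let $P_j$ be the Gegenbauer polynomial for $S$, with $P_j(1)=1$. If $w,\tilde w\in S$ have a rotation-invariant joint law, the Funk--Hecke formula gives
\begin{equation}\label{eq:fh}
  \E[g(w)^\top g(\tilde w)]=\sum_j\E[P_j(w^\top\tilde w/p)]\,\|g_j\|_2^2 .
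\end{equation}
Laplace's formula states that $P_j(t)=\E(t+i\sqrt{1-t^2}\,s)^j$, where $s$ is one coordinate of a uniform unit vector in $\R^{p-1}$. (See \citet[Chapter 2]{ah} for both.) The squared modulus of the base is at most $\min(1,t^2+s^2)$, so
\begin{equation}\label{eq:laplace}
  |P_j(t)|\leqslant\E(t^2+s^2)^{d/2}\qquad\text{for all }j\geqslant d.
\end{equation}

\begin{proposition}\label{prop:sample}
  Let $E\subset\R^p$ be a uniformly random subspace of a fixed dimension at least $\ell$. For a vector-valued $g\in L^2(S)$, let $g_E$ be its average over $S\cap E$. Then
  \[ \E\|g_E-\E g\|^2\leqslant\|g_2\|_2^2/\ell+12\|g\|_2^2/\ell^2 . \]
\end{proposition}

\begin{proof}
  Apply \eqref{eq:fh} with $w,\tilde w$ independent and uniform on $S\cap E$, given $E$. The variable $t=w^\top\tilde w/p$ is symmetric, with $\E t^2\leqslant1/\ell$ and $\E t^4\leqslant3/\ell^2$. The term $j=0$ is $\|\E g\|^2$ and the odd terms vanish. We have $P_2(t)=(pt^2-1)/(p-1)\leqslant t^2$. For $j\geqslant4$, \eqref{eq:laplace} gives $\E P_j(t)\leqslant2\E t^4+2\E s^4\leqslant12/\ell^2$.
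\end{proof}

We will apply this to products with $\|g\|_2^2$ of order $p$, so we need their components of degree two to be much smaller than that. This comes from using the Poincar\'e inequality twice. First, if $\chi:\R^p\to\R^N$ is $L$-Lipschitz with mean zero on $S$, then $\E\chi\chi^\top\preceq2L^2I$, and so for any $N\times p$ matrix $X$,
\begin{equation}\label{eq:bilinear}
  \Var(\chi^\top Xw)\leqslant2\,\E\|(\nabla\chi)^\top Xw+X^\top\chi\|^2\leqslant12L^2\|X\|_\HS^2 .
\end{equation}

\begin{proposition}\label{prop:two}
  Let $\chi$ be as above, and let $h\in L^2(S)$ be a scalar function with mean zero. Suppose that $\E[hw]=0$ or $\E[\chi w^\top]=0$. Then $\|(\chi h)_2\|_2\leqslant14L\|h\|_2$, and
  \[ \E\|(\chi h)_E-\E[\chi h]\|^2\lesssim L^2\epsilon^2\|h\|_2^2 . \]
\end{proposition}

\begin{proof}
  Let $q(w)=(w^\top A_aw)_{a\leqslant N}$, with each $A_a$ symmetric and traceless, and suppose that $\|q\|_2^2=\frac{2p}{p+2}\sum_a\|A_a\|_\HS^2=1$. By duality it suffices to bound $\E[h\,\chi^\top q]$. The gradient of $\chi^\top q$ is $(\nabla\chi)^\top q+2Y$, where $Y=\sum_a[\chi]_aA_aw$. Applying \eqref{eq:bilinear} to each coordinate of $Y$ gives $\E\|Y-\E Y\|^2\leqslant12L^2$. The function $g=\chi^\top q-2w^\top\E Y$ therefore satisfies
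  \[ \Var g\leqslant2\,\E\|(\nabla\chi)^\top q+2(Y-\E Y)\|^2\leqslant4(L^2+48L^2)=(14L)^2 . \]
  Under the first hypothesis $h$ is orthogonal to $w^\top\E Y$, and under the second $\E Y=0$. In both cases $\E[h\,\chi^\top q]=\E[hg]\leqslant14L\|h\|_2$. The last claim follows from Proposition \ref{prop:sample}, since $\|\chi\|\leqslant2L\sqrt p$ on $S$ and $p/\ell^2\leqslant\epsilon^2$.
\end{proof}

We now set up the removal of a column. Take any set of active vectors, keeping the factor $1/\sqrt m$ in $F$. Let $w$ be one of them, write $\psi=\psi(w)$, and let $Q_-$ be the resolvent without it. For a map $\chi:S\to\R^N$ put $\eta_\chi=\psi^\top Q\chi(w)/m$. Then
\begin{equation}\label{eq:loo}
  Q=Q_--\frac1mQ_-\psi\psi^\top Q,\qquad Q\chi(w)=Q_-\chi(w)-\eta_\chi Q_-\psi .
\end{equation}
In particular $Q\psi=(1-\eta_\psi)Q_-\psi$, where $1-\eta_\psi=(1+\psi^\top Q_-\psi/m)^{-1}$ is at most $1$ and is $\gtrsim1$. For a unit vector $u$, the sum of $(u^\top Q\psi(w))^2/m$ over all active $w$ is $u^\top Q\widehat KQu\leqslant1/\lambda$. So if $\gtrsim m$ active vectors play the same role as $w$ by symmetry, then
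\begin{equation}\label{eq:apriori}
  \E(u^\top Q_-\psi)^2\lesssim1,\qquad \|\E Q_--\E Q\|\lesssim1/p .
\end{equation}

If $r>p-\ell$ then $b\lesssim1$, and we deactivate vectors one at a time until each block has $p-\ell$ active ones. At each step \eqref{eq:apriori} applies, by symmetry within the block, so $\E Q$ changes by $O(b\ell/p)=O(\epsilon)$ in total. For the rest of this section we may therefore assume that each block has $r_0=\min(r,p-\ell)$ active vectors. The values of $m$ and $n$ are unchanged, and
\begin{equation}\label{eq:r0}
  br_0/m=1-O(\epsilon),\qquad r_0/p=(1-O(\epsilon))\,m/n .
\end{equation}
All active vectors now play the same role, so \eqref{eq:apriori} holds. Given the other active vectors, $w$ is uniform on $S\cap E$, where $E$ is the orthogonal complement of the other active vectors in its block. This subspace is uniformly distributed and has dimension greater than $\ell$.

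\begin{proposition}\label{prop:var}
  We have $\E\|Q_-\mu\|^2\lesssim1$. The variables $\eta_\psi$ and $\eta_{\psi_1}$ are within $O(\epsilon)$ of their means in $L^4$, and $\eta_{\psi_2}$ is within $O(\epsilon)$ of its mean in $L^2$.
\end{proposition}

\begin{proof}
  Let $\theta$ have entry $0$ at $w$ and entries $\sqrt m/(br_0-1)$ elsewhere. Then $\|\theta\|\lesssim1$, $\mu=F\theta-F_c\theta$, and $\|Q_-F\theta\|\leqslant\lambda^{-1/2}\|\theta\|$. The first claim follows from \eqref{eq:Fc}.

  The variable $\eta_\chi$ is one coordinate of $F^\top Q\chi(w)/\sqrt m$. Since $F^\top Q$ is bounded and $O(1)$-Lipschitz, Theorem \ref{thm:conc} gives
  \[ \Var\eta_\chi\lesssim\frac1p\,\E\big[\|\chi\|^2/p+\|\nabla\chi\|^2\big]. \]
  For $\chi=\psi$ and $\chi=\psi_1=Tw$ this is $O(\epsilon^4)$. In these cases $|\eta_\chi|\lesssim1$, which gives the bound in $L^4$.

  For $\chi=\psi_2$ we have $\E\|\psi_2\|^2\lesssim p$, and it remains to show that $J=\nabla\psi_2$ satisfies $\E\|J\|^4\lesssim p$. We have $[\psi_2]_a=w^\top A_aw$ with $A_a=\frac{p+2}{2p}\E[[\zeta]_aww^\top]$, so $J$ has rows $2(A_aw)^\top$. For a unit vector $v$ and a matrix $X$ with rows $X_a^\top$, \eqref{eq:bilinear} gives
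  \[ \sum_aX_a^\top A_av=\tfrac{p+2}{2p}\,\E[(\zeta^\top Xw)(w^\top v)]\lesssim\|X\|_\HS . \]
  Hence $\sum_a\|A_av\|^2\lesssim1$, and $\E J^\top J=4\sum_aA_a^2$ has norm $O(1)$. So does $\E JJ^\top=\frac{2(p+2)}pK_2$. The matrix $J$ is linear in $w$, and the fourth moments of $w$ are $p/(p+2)$ times those of a standard Gaussian vector. Wick's formula, with the crossing term bounded by Cauchy--Schwarz, gives
  \[ \E\|J\|^4\leqslant\E\tr(JJ^\top)^2\leqslant\tr(\E JJ^\top)^2+2\tr(\E J^\top J)^2\lesssim p.\qedhere \]
\end{proof}

Define
\[ R=\E Q,\qquad\gamma_*=1-\E\eta_\psi,\qquad\rho_*=1-\frac{r_0}p\E\eta_{\psi_1},\qquad\tau_*=1-\frac{r_0}p\E\eta_{\psi_2}. \]
The next proposition is the source of the three different weights in \eqref{eq:eff}.

\begin{proposition}\label{prop:three}
  Let $u\in\R^N$ be a unit vector, let $x\in\R^p$, and let $h\in L^2(S)$ satisfy $\E h=0$ and $\E[hw]=0$. Then
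  \begin{align}
    \E[u^\top Q_-\psi\,h(w)]&=u^\top R\,\E[\psi h]+O(\epsilon\|h\|_2),\label{eq:a}\\
    \rho_*\,\E[u^\top Q_-\psi\,w^\top x]&=u^\top RTx+O(\epsilon\|x\|),\label{eq:b}\\
    \tau_*\,\E[u^\top Q_-\psi]&=u^\top R\mu+O(\epsilon).\label{eq:c}
  \end{align}
\end{proposition}

\begin{proof}
  Conditioning on the other active vectors, the left side of \eqref{eq:a} is
  \[ \E[u^\top Q_-\mu\,h_E]+\E[u^\top Q_-(\zeta h)_E]. \]
  The first term is $O(\epsilon\|h\|_2)$ by Propositions \ref{prop:sample} and \ref{prop:var}. In the second, Proposition \ref{prop:two} lets us replace $(\zeta h)_E$ by $\E[\zeta h]=\E[\psi h]$, whose norm is $O(\|h\|_2)$. Then \eqref{eq:apriori} gives \eqref{eq:a}.

  Let $w_1=w,w_2,\dots,w_p$ be the whole block of $w$. Because $\sum_iw_iw_i^\top=pI$, the identity
  \[ \frac1p\sum_{i=1}^p\chi(w_i)g(w_i)=\E[\chi g] \]
  holds exactly for the two pairs $(\chi,g)=(\psi_1,w^\top x)$ and $(\chi,g)=(\psi_2,1)$. Take $\|x\|=1$, and let $Y=\frac1p\sum_{i>r_0}\chi(w_i)g(w_i)$ be the contribution of the inactive vectors. For the first pair, $Y$ is $T$ applied to a projection of $x$. For the second, the vectors $\psi_2(w_i)$ are exchangeable with sum zero, so their pairwise inner products have non-positive mean and $\E\|Y\|^2\leqslant\tr(K_2)/p$. In both cases $\E\|Y\|^2\lesssim1$. By \eqref{eq:loo}, \eqref{eq:apriori} and $\|\psi\|\lesssim\sqrt p$,
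  \[ \E[u^\top QY]=\E[u^\top Q_-Y]+O(p^{-1/2})=\Big(1-\frac{r_0}p\Big)\E[u^\top Q_-\chi(w)g(w)]+O(p^{-1/2}), \]
  since $(Q_-,w_i)$ has the same law as $(Q_-,w)$ for $i>r_0$. The active vectors contribute $\frac{r_0}p\E[u^\top Q\chi(w)g(w)]$. We expand this by \eqref{eq:loo}, and replace $\eta_\chi$ by its mean using Proposition \ref{prop:var}, \eqref{eq:apriori} and H\"older's inequality. Adding the two contributions, we get
  \begin{equation}\label{eq:block}
    u^\top R\,\E[\chi g]=\E[u^\top Q_-\chi\,g]-\frac{r_0}p\,\E\eta_\chi\;\E[u^\top Q_-\psi\,g]+O(\epsilon).
  \end{equation}

  For the first pair $\E[\chi g]=Tx$ and $\psi-\chi=\mu+\xi$. Here $g_E=0$, and $(\xi g)_E$ is $O(\epsilon)$ in $L^2$ by Proposition \ref{prop:two}. So we can replace $\chi$ by $\psi$ in the first term on the right of \eqref{eq:block}, which gives \eqref{eq:b}.

  For the second pair $\E[\chi g]=0$. The function $\psi-\mu-\psi_2$ has no component of degree zero or two, so its average over $S\cap E$ is $O(\epsilon)$ in $L^2$ by Proposition \ref{prop:sample}. Using \eqref{eq:apriori} and $\|\mu\|\lesssim\sqrt p$, we get $\E[u^\top Q_-\psi_2]=\E[u^\top Q_-\psi]-u^\top R\mu+O(\epsilon)$, which gives \eqref{eq:c}.
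\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
  We first derive equations for $\gamma_*,\rho_*,\tau_*$. We know that $1\lesssim\gamma_*\leqslant1$. For $\chi\in\{\mu,\psi_1,\psi_2,\xi\}$, the identity $Q\psi=(1-\eta_\psi)Q_-\psi$ and Proposition \ref{prop:var} give
  \[ \E\eta_\chi=\frac{\gamma_*}m\sum_{a=1}^N\E\big[e_a^\top Q_-\psi\,[\chi]_a\big]+O(\epsilon). \]
  Applying \eqref{eq:apriori}, \eqref{eq:a} or \eqref{eq:b} to each term, we find that $\E\eta_\mu=O(\epsilon)$ and that, up to errors $O(\epsilon)$,
  \begin{equation}\label{eq:traces}
    \E\eta_\xi=\frac{\gamma_*}m\tr(RK_+),\quad
    \E\eta_{\psi_2}=\frac{\gamma_*}m\tr(RK_2),\quad
    \rho_*\E\eta_{\psi_1}=\frac{\gamma_*}m\tr(RK_1).
  \end{equation}
  Also $1-\gamma_*=\E\eta_\mu+\E\eta_{\psi_1}+\E\eta_\xi$. As the traces are non-negative, $\E\eta_{\psi_1}\leqslant1-\gamma_*+O(\epsilon)$, and so $\rho_*\geqslant\gamma_*-O(\epsilon)\gtrsim1$. The third relation then gives $\E\eta_{\psi_1}\geqslant-O(\epsilon)$. Since $K_2\preceq K_+$, it follows that $\E\eta_{\psi_2}\leqslant1-\gamma_*+O(\epsilon)$, and so $\tau_*\gtrsim1$. The same relations show that $\rho_*,\tau_*\leqslant2$.

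  Let $K_*=\gamma_*(K_0/\tau_*+K_1/\rho_*+K_+)$ and $Q_*=(\lambda I+K_*)^{-1}$. Take a unit vector $u$, and a vector $v$ with $\|v\|+|\mu^\top v|\lesssim1$. Then $\E(\psi^\top v)^4\lesssim1$ by concentration. From $I-\lambda Q=Q\widehat K$, symmetry, \eqref{eq:r0} and Proposition \ref{prop:var}, we have
  \begin{align*}
    u^\top(I-\lambda R)v&=\frac{br_0}m\,\E[(1-\eta_\psi)\,u^\top Q_-\psi\,\psi^\top v]\\
    &=\gamma_*\,\E[u^\top Q_-\psi\,\psi^\top v]+O(\epsilon).
  \end{align*}
  Write $\psi^\top v=\mu^\top v+w^\top T^\top v+\xi^\top v$, and apply \eqref{eq:c}, \eqref{eq:b} and \eqref{eq:a} to the three terms. This gives
  \[ u^\top v=u^\top R(\lambda I+K_*)v+O(\epsilon). \]
  We may take $v=Q_*\tilde v$ for any unit vector $\tilde v$, because $\mu^\top Q_*\mu\leqslant\tau_*/\gamma_*$. Hence $\|R-Q_*\|\lesssim\epsilon$.

  We can now replace $R$ by $Q_*$ in \eqref{eq:traces}. We can also drop the rank-one term $K_0$ from $K_*$ there, as this changes each trace by $O(1)$. With \eqref{eq:r0}, this shows that $(\gamma_*,\rho_*)$ satisfies \eqref{eq:fp} up to errors $O(\epsilon)$ and $O(\epsilon m/n)$. By Proposition \ref{prop:fp} it is within $O(\epsilon)$ of $(\gamma,\rho)$, and the second relation in \eqref{eq:traces} then gives $\tau_*=\tau+O(\epsilon)$. Thus $K_*$ lies between $(1\pm O(\epsilon))\overline K$ in the semidefinite order, and $\|Q_*-\overline Q\|\lesssim\epsilon$.
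\end{proof}

\section{Proofs of the results on prediction}

We use the standard device of obtaining the test error as the derivative of a perturbed training objective \citep[e.g.][]{hulu}. Let
\[ V(t)=\min_\theta\ \|y'-F'\theta\|^2+t\|y''-F''\theta\|^2+\lambda\|\theta\|^2=\lambda\,y^\top G_t(\widehat K)y . \]

\begin{proposition}\label{prop:diff}
  Assume the hypotheses of Theorem \ref{thm:test}. Let $U$ be a deterministic function on $[0,1]$ with $|\ddot U|\lesssim1$, and suppose that $\E|V(t)-U(t)|\lesssim\varepsilon\leqslant1$ for all $t$. Then $\E|\err-\dot U(0)|\lesssim\sqrt\varepsilon$.
\end{proposition}

\begin{proof}
  Let $\theta_t$ be the minimizer, $v_t=y''-F''\theta_t$ and $A_t=F^\top D_t^2F+\lambda I$. Then $\dot V=\|v_t\|^2$, so that $\dot V(0)=\err$, and $\ddot V=-2v_t^\top F''A_t^{-1}F''^\top v_t$. For any $\theta$ put $s=\one^\top\theta/\sqrt m$. We have $|s|\leqslant\|\theta\|$, and
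  \[ \|\mu'\|\,|s|\leqslant\|F'\theta\|+\|F_c\|\|\theta\|,\qquad \|F''\theta\|\leqslant\|\mu''\|\,|s|+\|F_c\|\|\theta\| . \]
  The hypothesis on $\mu$ thus gives $\|F''\theta\|^2\lesssim(1+\|F_c\|^2)\,\theta^\top A_0\theta$. Since $\theta_0^\top A_0\theta_0\leqslant1$, we get $\dot V(t)\leqslant\dot V(0)\lesssim1+\|F_c\|^2$ and $|\ddot V|\lesssim1+\|F_c\|^4$. Comparing the difference quotients of $V$ and $U$ on $[0,t]$ and using \eqref{eq:Fc}, we find $\E|\err-\dot U(0)|\lesssim\varepsilon/t+t$. Take $t=\sqrt\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
  Let $U(t)=\lambda y^\top G_t(\overline K(t))y$. Theorem \ref{thm:main} for the feature map $D_t\psi$ gives $\E|V(t)-U(t)|\lesssim\epsilon$. Let $\Pi$ be the projection onto the test coordinates. From $G=G_t(A)=(\lambda I+D_t^2A)^{-1}D_t^2$ we obtain
  \begin{equation}\label{eq:dG}
    dG=\lambda^{-1}(I-GA)\Pi(I-AG)\,dt-G\,(dA)\,G .
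  \end{equation}
  This shows that $\dot U(0)=\overline\err$, and it remains to prove that $|\ddot U|\lesssim1$.

  Let $G=G_t(B)$. The equations for $\gamma(t)$ and $\rho(t)$ are
  \[ \gamma-1+\tr(BG)/m=0,\qquad\rho-1+\tr(B_1G)/n=0 . \]
  By \eqref{eq:dG}, the first and second partial derivatives in $(t,\gamma,\rho)$ of $G$, and hence of these two expressions and of $\tau$, are $O(1)$. At the solution, the Jacobian of the two expressions in the variables $(\log\gamma,-\log\rho)$ is $\operatorname{diag}(1/m,1/n)\,H$, where
  \[ H=\begin{bmatrix}H_1&H_2\\H_2&-H_3\end{bmatrix},\qquad
     \begin{aligned}
       H_1&=m-\tr(BGBG),\\
       H_2&=\tr(B_1G)-\tr(BGB_1G),\\
       H_3&=n-2\tr(B_1G)+\tr(B_1GB_1G).
     \end{aligned} \]
  The eigenvalues of $BG$ lie in $[0,1]$, so $H_1\geqslant m\gamma$. Let $a_1,\dots,a_n\in[0,1]$ be the non-zero eigenvalues of $B_1G$, of which there are at most $p$, padded with zeros. Then
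  \begin{equation}\label{eq:H3}
    n\rho=\sum_i(1-a_i),\qquad H_3=\sum_i(1-a_i)^2\geqslant n\rho^2 .
  \end{equation}
  The determinant of the Jacobian is therefore $\gtrsim1$ in absolute value. By the implicit function theorem, the first two derivatives of $\gamma(t),\rho(t),\tau(t)$ are $O(1)$, and
  \begin{equation}\label{eq:H}
    H\begin{bmatrix}\dot\gamma/\gamma\\-\dot\rho/\rho\end{bmatrix}
    =-\frac1\lambda\begin{bmatrix}\tr(PBP^\top)\\\tr(PB_1P^\top)\end{bmatrix},\qquad P=\Pi(I-BG).
  \end{equation}

  The term $K_0$ may have a large norm, so we treat it separately. For $c>0$,
  \begin{equation}\label{eq:sm}
    G_t(B+cK_0)=G-\frac{G\mu\mu^\top G}{1/c+\mu^\top G\mu}.
  \end{equation}
  We have $\mu^\top G\mu\gtrsim\|\mu'\|^2$, so for $c=\gamma/\tau$ the denominator is $\gtrsim1+\|\mu\|^2$. The numerator, the denominator and their first two derivatives are $O(1+\|\mu\|^2)$. Hence $|\ddot U|\lesssim1$, and Proposition \ref{prop:diff} completes the proof.
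\end{proof}

Equation \eqref{eq:sm} also shows that changing $c$ within the range $1\lesssim c\lesssim1$ changes $G_t(B+cK_0)$ by only $O(\omega)$. We use this in the next two proofs.

\begin{proof}[Proof of Corollary \ref{cor:nogain}]
  For both designs, $1-\rho(t)\lesssim\tr(K_1)/n$, because the independent design has the largest possible $n$. By Proposition \ref{prop:fp}, $\gamma(t)\leqslant\gamma_\ind(t)\leqslant\gamma(t)/\rho(t)$. The two matrices $B$ thus differ by $O(\tr(K_1)/n)$, and the two functions $U$ differ by $O(\omega+\tr(K_1)/n)$. Now apply Proposition \ref{prop:diff} to both designs with the same $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
  We first reduce to the case $K_+=\beta I$. By the Funk--Hecke formula, $[K_j]_{aa'}=c_jP_j(x_a^\top x_{a'})$. Since $\sum_{a'}(x_a^\top x_{a'})^2\lesssim1$, \eqref{eq:laplace} with $d=3$ shows that the absolute values of the off-diagonal entries in each row of $\sum_{j\geqslant3}K_j$ sum to $O(\vartheta+p^{-1/2})$. Using the formula for $P_2$ and the definition of generic inputs, we get
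  \[ K_+=\beta I+c\one\one^\top+O(\vartheta+\epsilon),\qquad|c|\lesssim1/p . \]
  If $\phi$ is odd then $K_0=0$ and $c=0$. Otherwise $K_0=c_0\one\one^\top$, so $c\one\one^\top$ is an $O(1/p)$ multiple of $K_0$, and $\omega\lesssim1/p$.

  From now on let $\gamma(t),\rho(t),B(t)$ be computed with $\beta I$ in place of $K_+$. For the independent design we also set $\rho(t)=1$ and keep only the first equation. By Proposition \ref{prop:fp} this changes $\gamma(t)$ and $\rho(t)$ by $O(\vartheta+\epsilon)$, since the rank-one term changes the traces by $O(1)$. Let $\sigma=\gamma(0)/\rho(0)$ and
  \[ U(t)=\lambda y^\top G_t(\sigma K_0+B(t))\,y . \]
  Then $\E|V(t)-U(t)|\lesssim\vartheta+\epsilon$, and $|\ddot U|\lesssim1$ as before. By Proposition \ref{prop:diff} it suffices to compare the values of $\dot U(0)$ for the two designs.

  We next choose $\lambda^\circ$. All quantities are now taken at $t=0$, and $K_j'$ denotes the training block of $K_j$. Let $\gamma_\ind$ be the value for the independent design at $\lambda$, and put
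  \begin{gather*}
    \nu=\beta+\lambda/\gamma_\ind,\qquad
    \rho=1-\tfrac1n\tr\big(K_1'(K_1'+\nu I)^{-1}\big),\\
    \gamma=1-\tfrac1m\tr\big((K_1'+\rho\beta I)(K_1'+\nu I)^{-1}\big),\qquad
    \lambda^\circ=\gamma(\nu/\rho-\beta).
  \end{gather*}
  Setting $\rho=1$ in the last line gives $\gamma_\ind$ and $\lambda$. Hence $\gamma,\rho\geqslant\gamma_\ind$ and $\lambda\leqslant\lambda^\circ\lesssim1$, so \eqref{eq:assume} holds for $\lambda^\circ$ with $\Lambda$ replaced by some $C\Lambda^C$. We have
  \[ B=\sigma(K_1+\rho\beta I),\qquad\lambda^\circ I+B=\sigma(K_1+\nu I), \]
  which shows that $(\gamma,\rho)$ solves the equations for the given design at $\lambda^\circ$. The same identities hold for the independent design at $\lambda$, with $\rho=1$, its own $\sigma$, and the same $\nu$.

  It follows that the matrix $P$ in \eqref{eq:H} is the same for both designs. So is the vector $\hat\alpha=\sigma G_0(\sigma K_0+B)y$, which is $(K_0'+K_1'+\nu I)^{-1}y'$ padded with zeros. Define the non-negative numbers
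  \[ q_+=\beta\|\hat\alpha\|^2,\quad q_1=\hat\alpha^\top K_1\hat\alpha,\quad s_+=\beta\|P\|_\HS^2,\quad s_1=\tr(PK_1P^\top). \]
  By \eqref{eq:dG} and \eqref{eq:H}, $\dot U(0)=\|\Pi(y-(K_0+K_1)\hat\alpha)\|^2+\mathcal V$. The first term is common to both designs, while
  \[ \mathcal V=\frac{\rho^2H_3\,q_+s_++\rho(H_2+H_3)(q_+s_1+q_1s_+)+(H_3+2H_2-H_1)\,q_1s_1}{H_1H_3+H_2^2} \]
  for the given design, and $\mathcal V_\ind=(q_++q_1)(s_++s_1)/H_1^\ind$ for the independent one.

  We compare these coefficient by coefficient. The training block of $BG$ is $(K_1'+\rho\beta I)(K_1'+\nu I)^{-1}$, so $H_1\geqslant H_1^\ind$ and
  \[ H_2=(1-\rho\beta/\nu)\sum_ia_i(1-a_i). \]
  By \eqref{eq:H3}, $\rho(H_2+H_3)\leqslant n\rho^2\leqslant H_3$. The first two coefficients of $\mathcal V$ are therefore at most the first of the following numbers, and the third is equal to the second:
  \[ \frac1{H_1}\Big(1-\frac{H_2^2}{H_1H_3+H_2^2}\Big),\qquad
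     \frac1{H_1}\Big(1-\frac{(H_1-H_2)^2}{H_1H_3+H_2^2}\Big). \]
  We have $H_2\gtrsim\tr K_1'\gtrsim c_1m$. Also $H_2\leqslant\tr(BG)-\tr(BGBG)$, which gives $H_1-H_2\geqslant m\gamma\gtrsim c_1m$. Since $H_1H_3+H_2^2\leqslant2mn$, we conclude that
  \[ \mathcal V_\ind-\mathcal V\gtrsim c_1^2\,\frac mn\,\mathcal V_\ind . \]
  Finally, $\|P\|_\HS^2\geqslant N''$, and projecting the equation for $\hat\alpha$ onto the complement of $\one$ gives $\|\hat\alpha\|\gtrsim\|y_c'\|$. Thus $\mathcal V_\ind\geqslant q_+s_+/m\gtrsim\beta^2\|y_c'\|^2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:loss}]
  Use the orthonormal basis of $\R^{2k}$ given by sums and differences over opposite inputs. The even coordinates of $\psi(w)$ are $|[w]_a|/\sqrt2$, and the odd ones are $[w]_a/\sqrt2$. So $K_1$ is $\frac12$ times the projection onto odd vectors, and $K_+$ vanishes on these. Since $\E|[w]_1[w]_2|=2/\pi$, the matrix $K_+$ acts on even vectors with sum zero as $\beta/2$, where now $\beta=1-2/\pi$.

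  Fix a small $\lambda$, and put $\kappa=2\lambda/\gamma$, $u=\kappa/(\kappa+\beta)$ and $v=\kappa\rho/(\kappa\rho+1)$. By Theorem \ref{thm:main}, $\lambda y^\top Qy-u\to0$ in probability. The first equation of \eqref{eq:fp} reads $\gamma=u+v-1+o(1)$. As $v\leqslant\kappa/(\kappa+1)$, this forces $\kappa\geqslant\sqrt\beta-o(1)$, and so $\gamma\leqslant4\lambda$ for large $k$. Thus $u+v\to1$ when we let $k\to\infty$ and then $\lambda\to0$.

  For independent weights $\rho\to1$, so $\kappa\to\sqrt\beta$ and $u\to1/(1+\sqrt\beta)<0.625$. The claim follows because $\min_\theta\|y-F\theta\|^2\leqslant\lambda y^\top Qy$.

  For SUO weights the second equation reads $\rho=v$, which gives $\kappa=1/(1-v)$. In the limit $u+\beta u^2=1$, so $u\to2/(1+\sqrt{1+4\beta})>0.779$. By orthogonality the odd part of $F\theta$ has squared norm $\|\theta\|^2/2$, and $y$ is even. Hence $(1+2\lambda)\|y-F\theta\|^2\geqslant\lambda y^\top Qy$ for every $\theta$, and the claim follows.
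\end{proof}

\section{Earlier answers to this question?}

Most analyses of orthogonal features concern individual kernel values \citep{yu,crw,dk}. \citet{geometry} turn the smaller entrywise error into better guarantees for kernel ridge regression. These guarantees are upper bounds, so they do not order the actual errors, and Corollaries \ref{cor:nogain} and \ref{cor:loss} show that the actual errors need not improve.

The closest earlier work is that of \citet{gerace}. They derive the test error by the replica method for isotropic Gaussian inputs and a target depending on one projection, and observe on evaluating their formula that orthogonal weights do better than Gaussian ones. Formulas of this type were later justified through Gaussian equivalence \citep{dl,hulu}. That approach conditions on the weights and uses the randomness of the inputs, so it does not apply to a fixed data set. For the square loss and the activations it covers, Theorem \ref{thm:gain} proves an inequality of the kind they observe, without requiring isotropy or a particular target. Note also that Gaussian equivalence replaces $\xi$ by independent noise with the same covariance, so it cannot distinguish $K_2$ from the rest of $K_+$. The factor $\tau$ in \eqref{eq:eff} does, and it matters when $\|\mu\|$ is of order $1$.

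When $\phi$ is linear, Theorem \ref{thm:main} reduces to the known equivalent for orthogonal sketches \citep{lejeune}. Spectra of entrywise functions of orthogonally invariant symmetric matrices are studied by \citet{sw}, and a recent preprint \citep{probes} considers Gram matrices built from nonlinear transforms of a single Haar frame. We are not aware of an earlier counterpart of Theorem \ref{thm:llc} for orthogonal weights, a nonlinear activation and general deterministic inputs.

\section{Future directions}

Like Theorem \ref{thm:llc}, our results need a bound on $\|Z\|/\sqrt k$, although they allow it to grow as a small power of $p$. We have not treated data with larger spikes, random biases, rows of random length, or losses other than the square loss. The exponent $1/4$ in Theorem \ref{thm:main} comes from setting aside $p^{3/4}$ vectors in each block, and we do not expect it to be optimal.

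\end{document}
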